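# The Exact Worst-Case Rate of Hotelling-Type Tensor Deflation: A Dimension-Free Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Hotelling deflation approximates a tensor by repeatedly subtracting a best rank-one approximation. We determine its worst-case accuracy, uniformly over the dimensions and over the correlations between components. Let $r=\|\mathcal S\|_*^2/\|\mathcal S\|_F^2$ be the effective rank of the signal. For matrices, the worst relative error after $m\ge r$ steps is of order $(r/m)^{1/2}$. We prove that for every order $d\ge3$ it is of order $(r/m)^{\alpha}$, where $\alpha=0.1827\ldots$, with upper and lower bounds that differ by a factor less than $2.4$. This is the exponent of matching pursuit over the worst possible dictionary. The lower bound is attained, for every way of breaking ties, by equally strong and pairwise almost orthogonal components plus an arbitrarily small remainder. It persists in the asymmetric spiked model at a sufficiently large constant signal-to-noise ratio.

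## 1. INTRODUCTION

Hotelling's deflation [1] computes the singular value decomposition of a matrix one term at a time. For tensors it remains exact on orthogonally decomposable inputs, and it is stable near them [2]. Once the components are correlated, a deflation step can even increase the rank [3]; see [4] for the underlying geometry.

Seddik, Guillaud, Decurninge and Goulart [5] asked how accurate deflation is on a noisy sum of correlated asymmetric components. For a bounded number of components and steps, and assuming convergence, they derived equations for the limiting singular values and alignments. The symmetric case appears in [6]. These equations describe a given configuration step by step. They do not say how much accuracy correlations can cost, or how many further steps repair the loss. Geometric convergence bounds are available for greedy rank-one methods, but their ratio depends on the size of the tensor [7].

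Dimension-free guarantees come from viewing deflation as matching pursuit [8] over the dictionary of rank-one tensors, as in [9]. For any dictionary, and any input in its symmetric convex hull, DeVore and Temlyakov [10] proved the rate $m^{-1/6}$. Konyagin and Temlyakov [11] improved the exponent to $11/62$, and Sil'nichenko [12] to $\alpha=0.1827\ldots$ Following Livshitz [13], Klusowski and Siegel [14] showed that $\alpha$ is optimal for general dictionaries. Temlyakov [15] studied the scale of bounds involving both the Hilbert norm and the atomic norm of the input, which is the form used here.

The dictionaries in these lower bounds are built for the purpose. Rank-one tensors form a fixed smooth manifold, on which every greedy choice must satisfy the singular vector equations. For $d=2$ this structure gives the exponent $1/2$. To our knowledge, the sharp exponent was not known for any $d\ge3$.

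**Contribution:** We show that, when steps are counted per effective component, the exponent equals $\alpha$ for every $d\ge3$. Relative error $\varepsilon$ therefore costs $\Theta(r\varepsilon^{-5.47\ldots})$ steps in the worst case. In comparison, $O(r\varepsilon^{-2})$ steps suffice for matrices, and also for tensors if all coefficients are refitted after each step [10].

The main work is the lower bound. We embed a family of finite dictionaries into tensors of any order $d\ge3$, in such a way that globally optimal deflation reproduces matching pursuit exactly. The upper bound is a scale-invariant and noise-tolerant version of the argument of [11, 12], for which we give a short proof.

## 2. NOTATION AND BACKGROUND

### 2.1. Tensor notation and Kronecker products

We identify a real tensor of order $d$ with a $d$-linear form. Its Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$. The last is the least value of $\sum_i|\beta_i|$ over decompositions $\sum_i\beta_i\mathcal A_i$ into unit rank-one tensors, so $|\langle\mathcal A,\mathcal B\rangle|\le\|\mathcal A\|_*\|\mathcal B\|$ [16]. The **effective rank** of $\mathcal S\neq0$ is
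$$r(\mathcal S)=\|\mathcal S\|_*^2/\|\mathcal S\|_F^2 .$$
It equals $r$ for a sum of $r$ equally strong components that are orthogonal in every mode.

The Kronecker product $\boxtimes$ of two order-$d$ tensors is the order-$d$ tensor defined bilinearly by $(\otimes_\ell a_\ell)\boxtimes(\otimes_\ell b_\ell)=\otimes_\ell(a_\ell\otimes b_\ell)$.

### 2.2. Greedy approximation background

**The exponent:** Let $\gamma$ be the root in $(1.15,1.16)$ of
$$(1+\gamma)^{1/(2+\gamma)}=\frac{(1+\gamma)^2}{\gamma(2+\gamma)},$$
let $y\approx1.275$ be the common value, and set $\alpha=\gamma/(2\gamma+4)$. Then
$$y^{\gamma+2}=\gamma+1,\qquad 1-\frac1y=\frac1{(1+\gamma)^2},\qquad \min_{s>0}\,(s^{-\gamma-1}+s-1)=\frac1\gamma, \tag{1}$$
and the minimum is attained at $s=y$.

**Cube dictionaries:** Given *couplings* $t_1,\dots,t_D\in(-1,1)$, the associated cube dictionary is a basis $(g_x)_{x\in\mathbb F_2^D}$ of a Euclidean space with
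$$\langle g_x,g_{x'}\rangle=\prod_{e:\,x_e\ne x'_e}t_e .$$
We call $e$ a *bit* and $x$ a *vertex*. A vector $f$ is determined by its *coefficients* in this basis, and also by its *values* $\langle f,g_x\rangle$. To *pick* $x$ with coefficient $c$ is to subtract $cg_x$.

## 3. MODEL AND MAIN RESULTS

We consider
$$\mathcal T_1=\mathcal S+\mathcal N,\qquad \mathcal S=\sum_i\beta_i\,x_{i,1}\otimes\cdots\otimes x_{i,d},$$
where the $x_{i,\ell}\in\mathbb R^{n_\ell}$ are arbitrary unit vectors and $\mathcal N$ is noise.

**Tensor deflation:** A *run* is any sequence
$$\mathcal T_{i+1}=\mathcal T_i-\hat\lambda_i\,\hat u_{i,1}\otimes\cdots\otimes\hat u_{i,d},\qquad \hat\lambda_i=\mathcal T_i(\hat u_{i,1},\dots,\hat u_{i,d})=\|\mathcal T_i\|,$$
with unit vectors $\hat u_{i,\ell}$. Let $\hat{\mathcal S}_m$ be the sum of the first $m$ subtracted terms. For $\mathcal N=0$, define
$$e_d(\tau)=\sup\left\{\frac{\|\mathcal S-\hat{\mathcal S}_m\|_F}{\|\mathcal S\|_F}:\ m\ge\tau\, r(\mathcal S)\right\},$$
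where the supremum is over all dimensions, all nonzero tensors of order $d$, and all runs. For $d=2$, the singular value decomposition gives $e_2(\tau)\asymp\tau^{-1/2}$ when $\tau\ge1$.

**Theorem 3.1.** *For every $d\ge3$ and $\tau>0$,*
$$\big(1+\gamma(\gamma+2)\tau\big)^{-\alpha}\le e_d(\tau)\le(1+\tau/30)^{-\alpha}.$$

The lower bound follows by letting $\varepsilon\to0$ in a more precise statement.

**Theorem 3.2.** *Let $d\ge3$, $\tau_0>0$ and $\varepsilon\in(0,1)$. There exist $r\ge1/\varepsilon$ and*
$$\mathcal S=\sum_{i=1}^r x_{i,1}\otimes\cdots\otimes x_{i,d}+\mathcal E$$
*with unit vectors satisfying $|\langle x_{i,\ell},x_{j,\ell}\rangle|\le\varepsilon$ for $i\ne j$, and with*
$$\|\mathcal E\|_*\le\varepsilon r,\qquad\|\mathcal E\|_F^2\le\varepsilon r,\qquad\big|\|\mathcal S\|_F^2-r\big|\le\varepsilon r,$$
*such that every run from $\mathcal S$ satisfies, for all $1\le m\le\tau_0r$ and all $i,\ell$,*
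$$\left|\frac{\|\mathcal S-\hat{\mathcal S}_m\|_F^2}{r}-\Big(1+\gamma(\gamma+2)\frac mr\Big)^{-2\alpha}\right|\le\varepsilon,\qquad|\langle x_{i,\ell},\hat u_{m,\ell}\rangle|\le\varepsilon. \tag{2}$$

Thus $r$ terms represent $\mathcal S$ almost exactly, yet deflation can take any prescribed multiple of $r$ steps without approaching one of them.

The upper bound extends to noisy observations.

**Theorem 3.3.** *Suppose $\|\mathcal N\|\le\sigma$. Stop the run just before the first step with $\hat\lambda_i\le4\sigma$, and keep $\hat{\mathcal S}_m$ constant afterwards. For an absolute constant $C$,*
$$\frac{\|\mathcal S-\hat{\mathcal S}_m\|_F}{\|\mathcal S\|_F}\le C\Big(1+\frac m{r(\mathcal S)}\Big)^{-\alpha}+C\Big(\frac{\sigma\|\mathcal S\|_*}{\|\mathcal S\|_F^2}\Big)^{\frac{\gamma}{2\gamma+2}}.$$

### 3.1. Sketch of the analytical approach

The upper bound compares two estimates of the inner product between residuals at different times. The lower bound produces a run along which these estimates are almost equalities. It has three parts.

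1. We represent each vertex of a cube dictionary by an orthogonally decomposable tensor. A Kronecker product inequality shows that deflation reproduces any greedy pick that has enough margin (Section 3.3).
2. We add bits that force an almost greedy sequence of picks to be followed in its prescribed order (Section 3.4).
3. We write down an extremal curve of residuals and realize it by an almost greedy sequence in a cube dictionary (Section 3.5).

### 3.2. The upper bound

*Proof of Theorem 3.3 and of the upper bound in Theorem 3.1.* Rescale the signal and the noise so that $\|\mathcal S\|_F^2=\|\mathcal S\|_*=r$, where $r=r(\mathcal S)$. Put
$$\mathcal E_k=\mathcal S-\hat{\mathcal S}_k,\qquad a_k=\frac{\|\mathcal E_k\|_F^2}{r},\qquad b_k=1+\frac1r\sum_{i\le k}\hat\lambda_i .$$
Then $\|\mathcal E_k\|_*\le rb_k$, and so
$$a_k\le(\hat\lambda_{k+1}+\sigma)b_k. \tag{3}$$

Interpolate the points $(b_k,a_k)$ linearly by a function $a(b)$, and let $\mu=-a'$. Its value $\mu_k$ on $[b_k,b_{k+1})$ is within $2\sigma$ of $\hat\lambda_{k+1}$. Hence $\mu_k\ge\hat\lambda_{k+1}/2$ and $\|\mathcal E_k\|\le\mu_k+3\sigma$. For $k\le l$,
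$$a_k-(\mu_k+3\sigma)(b_l-b_k)\le\frac{\langle\mathcal E_k,\mathcal E_l\rangle}r\le(\mu_l+3\sigma)b_k. \tag{4}$$
Taking $b\in[b_k,b_{k+1})$ and $yb\in[b_l,b_{l+1})$ gives
$$a(b)/b\le(y-1)\mu(b)+\mu(yb)+3y\sigma. \tag{5}$$

Multiply (5) by $b^\gamma$ and integrate over $[1,B]$, where $yB\le\sup_kb_k$. Integrate the left side by parts. By (1), the multiples of $\int_1^B\mu(b) b^\gamma\,db$ cancel, leaving
$$\frac{a(B)B^\gamma-1}{\gamma}\le y^{-\gamma-1}\int_B^{yB}\mu(b)b^\gamma\,db+\frac{3y\sigma B^{\gamma+1}}{\gamma+1}.$$
The first term on the right is at most $a(B)B^\gamma/y$. Since $0<y/(y-\gamma)<12$, we obtain
$$a(B)\le12(B^{-\gamma}+3\sigma B). \tag{6}$$

Suppose first that $\sigma=0$. If $\sup b_k<\infty$, then $a_k\to0$ by (3). In that case extend $a$ and $\mu$ by zero; (5) remains valid by letting $l\to\infty$ in (4). Thus (6) holds for all $B\ge1$. Together with (3), it gives
$$a_{k+1}\le a_k-12^{-2/\gamma}a_k^{q+1}/r,\qquad q=1+2/\gamma=1/(2\alpha).$$
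Consequently $a_{k+1}^{-q}\ge a_k^{-q}+q12^{-2/\gamma}/r\ge a_k^{-q}+1/(30r)$. This proves the upper bound in Theorem 3.1.

For $\sigma>0$, apply (6) at $B=\min(b_k/y,\sigma^{-1/(\gamma+1)})$ if this number is at least $1$, and use $a_k\le1$ otherwise. As $a$ decreases,
$$a_k\le C_1\big(b_k^{-\gamma}+\sigma^{\gamma/(\gamma+1)}\big).$$
While $a_k\ge C_2\sigma^{\gamma/(\gamma+1)}$, for a large absolute $C_2$, inequality (3) gives $\hat\lambda_{k+1}+\sigma\ge c\,a_k^{1+1/\gamma}>5\sigma$. The run therefore continues, and $a_{k+1}\le a_k-c'a_k^{q+1}/r$. The same recursion proves Theorem 3.3. ∎

### 3.3. From cube dictionaries to tensors

Fix $d\ge3$. Let $n\ge4$ be a power of two. Choose nonzero $\omega_1,\dots,\omega_d\in\mathbb F_n$ with sum zero, and set
$$h_{a,\ell}(i)=n^{-1/2}(-1)^{\operatorname{Tr}(\omega_\ell ai)},\qquad a,i\in\mathbb F_n,$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. For each $\ell$ these vectors form an orthonormal basis of $\mathbb R^n$, and $\prod_\ell h_{a,\ell}(i)=n^{-d/2}$. Define
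$$\mathcal X=\sum_ie_i^{\otimes d},\qquad\mathcal Y=\sum_ah_{a,1}\otimes\cdots\otimes h_{a,d},\qquad t=n^{1-d/2},$$
$$\mathcal X^*=\frac{\mathcal X-t\mathcal Y}{1-t^2},\qquad\mathcal Y^*=\frac{\mathcal Y-t\mathcal X}{1-t^2}.$$
Each term of $\mathcal Y$ is a singular tuple of $\mathcal X$ with singular value $t$, and conversely. This use of two Fourier-dual bases is borrowed from quantum codes [17].

The next lemma is related to the multiplicativity of the spectral norm under Kronecker products with a nonnegative tensor [18]. For a tuple $p=(p_1,\dots,p_d)$ of vectors in Euclidean spaces $E_\ell$, write $[p]=\prod_\ell\|p_\ell\|$. For $U_\ell\in E_\ell\otimes\mathbb R^n$, define tuples $U^i$ and $\widehat U^a$ by
$$U_\ell=\sum_iU^i_\ell\otimes e_i=\sum_a\widehat U^a_\ell\otimes h_{a,\ell}.$$

**Lemma 3.4.** *There are $K\ge2$ and $n_0$, depending only on $d$, with the following property. Let $n\ge n_0$. Let $R_0,R_1$ be $d$-linear forms on $\prod_\ell E_\ell$, and let $Z$ be a $d$-linear map into a normed space. Suppose that, for all $p$,*
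$$|R_0(p)|+\|Z(p)\|\le[p],\qquad|R_1(p)|+Kt\|Z(p)\|\le[p].$$
*Then, for all unit vectors $U_\ell$,*
$$\big|(R_0\boxtimes\mathcal X^*+R_1\boxtimes\mathcal Y^*)(U)\big|+\sum_i\|Z(U^i)\|\le1. \tag{7}$$
*If every $E_\ell=\mathbb R$, one may replace $K$ by $1$.*

*Proof.* All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in everything except $d$.

*Localization.* The left side of (7) is at most $(\sum_i[U^i]+\sum_a[\widehat U^a])/(1-t)$. We may therefore assume that the numerator is at least $1-t$.

In each basis, keep the indices at which some mode has a component of norm at least $n^{-1/6}$. There are at most $dn^{1/3}$ of them. By Cauchy–Schwarz in two modes, the discarded indices contribute at most $2n^{-1/6}$ in total.

In each mode, the retained vectors of the two bases together have a Gram matrix of norm at most $1+dn^{-1/6}$. Let $z_j$ list the retained numbers $[U^i]$ and $[\widehat U^a]$. Hölder's inequality gives $\sum_jz_j^{2/d}\le1+o(1)$, while $\sum_jz_j\ge1-o(1)$. Since $d>2$, some $z_j\ge1-o(1)$.

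Call the corresponding tuple $p$, and put $\delta^2=\sum_\ell(1-\|p_\ell\|^2)=o(1)$. Then $[p]\le1-\delta^2/3$.

*Expansion.* Let $R$ be a form of spectral norm at most $1$. Its sum over the tuples of the basis containing $p$ is $R(p)+O(\delta^d)$.

In the other basis, the tuples are $n^{-1/2}(p+\xi^j)$, up to signs in each mode whose product is $1$. With $\mathbb E$ denoting the average over $j$, and $|\xi|^2=\sum_\ell\|\xi_\ell\|^2$, orthogonality gives
$$\mathbb E\xi^j=0,\qquad\mathbb E|\xi^j|^2=\delta^2,\qquad|\xi^j|\le\sqrt n\,\delta.$$
The sum of $R$ over these tuples is
$$t\,\mathbb ER(p+\xi^j)=tR(p)+O\Big(\sum_{k=2}^dn^{(k-d)/2}\delta^k\Big)=tR(p)+o(\delta^2). \tag{8}$$

If $p$ belongs to the standard basis, the left side of (7) is thus
$$|R_0(p)|+\|Z(p)\|+o(\delta^2)\le[p]+o(\delta^2)\le1.$$
Otherwise it equals
$$|R_1(p)|+t\,\mathbb E\|Z(p+\xi^j)\|+o(\delta^2). \tag{9}$$
Indices with $|\xi^j|>1/2$ contribute $O(t\,\mathbb E|\xi^j|^d)=O(\delta^d)$.

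For the other indices, set $\psi(p')=[p']-sR_1(p')$, where $s=\pm1$ satisfies $sR_1(p)=|R_1(p)|$. This function is nonnegative. Its second derivatives are bounded in terms of $d$ within distance $1/2$ of $p$. Hence, for $|\xi|\le1/2$,
$$Kt\|Z(p+\xi)\|\le\psi(p+\xi)+\psi(p-\xi)\le2\psi(p)+C_d|\xi|^2.$$
For $K=\max(2,6C_d)$, expression (9) is at most $[p]+\delta^2/6+o(\delta^2)\le1$.

Finally, suppose every $E_\ell=\mathbb R$. On $|\xi|\le1/2$, the function $\|Z(p+\xi)\|$ agrees with a $d$-linear form of norm at most $1$. By (8), the middle term of (9) is $t\|Z(p)\|+o(\delta^2)$. So $K=1$ suffices. ∎

Call a coupling *admissible* if it equals $\pm n^{1-d/2}$ for a power of two $n\ge n_0$. Consider a cube dictionary with admissible couplings $t_e=\pm n_e^{1-d/2}$. Let $\mathcal X_x$ be the Kronecker product whose $e$-th factor, in dimension $n_e$, is $\mathcal X$ if $x_e=0$ and $\operatorname{sign}(t_e)\mathcal Y$ if $x_e=1$. Let $\mathcal J$ be the linear map $g_x\mapsto\mathcal X_x$.

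Each $\mathcal X_x$ is a sum of $n_*=\prod_en_e$ unit rank-one terms that are orthonormal in every mode. Terms belonging to different vertices have correlation at most $\max_en_e^{-1/2}$ in every mode. For each term $\mathcal A$ of $\mathcal X_x$,
$$\langle\mathcal Jf,\mathcal A\rangle=\langle f,g_x\rangle,\qquad\text{and hence}\qquad\|\mathcal Jf\|_F^2=n_*\|f\|^2. \tag{10}$$

Suppose $\langle f,g_x\rangle=\lambda>0$. We call the pick of $x$ with coefficient $\lambda$ **safe** if, for some distinguished bit $e_0$,
$$\Big|\Big\langle f-\frac\lambda2g_x,g_{x'}\Big\rangle\Big|+\frac\lambda2w(x')<\lambda\qquad\text{for all }x'\ne x. \tag{11}$$
Here $w(x')=\prod_{e:\,x'_e\ne x_e}K_e|t_e|$, with $K_{e_0}=1$ and $K_e=K$ otherwise. At any given $x'$, it suffices that
$$|\langle f,g_{x'}\rangle|+\lambda w(x')<\lambda. \tag{12}$$

**Lemma 3.5.** *If the pick is safe, the first $n_*$ steps of every run from $\mathcal Jf$ subtract the terms of $\lambda\mathcal X_x$. They leave $\mathcal J(f-\lambda g_x)$.*

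*Proof.* Let $\mathcal A_i$ be the terms of $\mathcal X_x$. For any vector $f'$, any $\theta\ge0$ and any tuple $U$ of unit vectors,
$$|\mathcal Jf'(U)|+\theta\sum_i|\mathcal A_i(U)|\le\max_{x'}\big(|\langle f',g_{x'}\rangle|+\theta w(x')\big). \tag{13}$$
Indeed, by exchanging bases and changing signs, we may assume that $x=0$ and all couplings are positive. The coefficients of $\mathcal Jf'$ in the Kronecker products of $\mathcal X^*$ and $\mathcal Y^*$ are the values of $f'$. Induct on the number of bits, starting with $e_0$, for which the scalar case of Lemma 3.4 applies. When adding bit $e$, take $Z$ to be $\theta$ times the list of terms built so far, with values in $\ell_1$. After normalization, the two hypotheses of Lemma 3.4 are the induction hypothesis for $\theta$ and for $K_et_e\theta$.

Now let $\mathcal X'$ be the sum of any nonempty set of terms of $\mathcal X_x$, and put
$$\mathcal R_s=\mathcal J(f-\lambda g_x)+s\mathcal X'=\mathcal J\Big(f-\lambda g_x+\frac s2g_x\Big)+\frac s2\sum_i\pm\mathcal A_i .$$
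By (11) and (13), $\|\mathcal R_s\|\le s$ for some $s<\lambda$ close to $\lambda$.

Since $d\ge3$, the tensor $\mathcal X'$ has spectral norm $1$, and its only best rank-one approximations are its terms. Write $\mathcal R_\lambda=\mathcal R_s+(\lambda-s)\mathcal X'$. This shows that $\|\mathcal R_\lambda\|\le\lambda$, and that only the terms of $\mathcal X'$ can attain $\lambda$. They do attain it, by (10). ∎

### 3.4. Forcing the order of the picks

**Definition 3.6.** A *$\Delta$-schedule* in a cube dictionary consists of a vector $f$, distinct vertices $x_1,\dots,x_M$, and numbers $c_1>\dots>c_M\ge10\Delta c_1>0$ with the following properties. Put $f_k=f-\sum_{j<k}c_jg_{x_j}$ and $c_{M+1}=c_M$.

- **(S1)** $\langle f_k,g_{x_k}\rangle=c_k/(1-\Delta)$ for $k\le M$.
- **(S2)** $|\langle f_k,g_x\rangle|\le(1+3\Delta/2)c_k$ for $k\le M+1$ and $x\notin\{x_1,\dots,x_{k-1}\}$.
- **(S3)** $-(1+\Delta)c_k\le\langle f_k-f_{j+1},g_{x_j}\rangle\le c_k/2$ for $j<k\le M+1$.

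A schedule is only approximately greedy. We shall repeat it in many negatively correlated layers. Picking a vertex in one layer then raises its value in the next layer above all competitors.

**Lemma 3.7.** *Let $\Delta>0$ be admissible and sufficiently small in terms of $d$. Consider a $\Delta$-schedule whose dictionary has admissible couplings of magnitude at most $\Delta^2$. Add $P$ bits with coupling $-\Delta$, and let $(x,q)$ denote the vertex $(x,1^q0^{P-q})$.*

*For all large $P$, there is a vector $f'$ admitting the following sequence of safe picks: for $k=1,\dots,M$ in turn, it picks $P+O(1)$ vertices $(x_k,q)$, with coefficients $c_k+o(1)$. The coefficients of $f'$ differ by $O(1)$ in $\ell_1$ from those obtained by placing a copy of $f$ in each layer $q=0,\dots,P$. The asymptotics are as $P\to\infty$ with the schedule fixed.*

*Proof.* Layers $q$ and $q'$ have inner product $(-\Delta)^{|q-q'|}$. Put
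$$\beta=\sum_{i\in\mathbb Z}(-\Delta)^{|i|}=\frac{1-\Delta}{1+\Delta},\qquad J_k=[L(M-k),\,P-L(M-k)],$$
where $L$ is a large integer depending on the schedule but not on $P$. *Sweep $k$* picks $(x_k,q)$ for $q\in J_k$ in increasing order. For the moment, all its coefficients equal $c_k$. Let $k(q)$ be the first sweep that visits layer $q$.

*The initial vector.* Define $f'$ in the span of the $g_{(x,q)}$ by prescribing its values at these vertices:

- At a vertex that will be picked, choose the value so that it equals the coefficient of the pick when its turn comes.
- For $x\notin\{x_1,\dots,x_M\}$, choose $\beta\langle f_{k(q)},g_x\rangle$.
- For $x=x_j$ and $q\notin J_j$, choose $\beta\langle f_{k(q)}-f_{j+1},g_{x_j}\rangle$.

*The values during a sweep.* Consider the moment before the pick $(x_k,p)$. For a layer $q$, let $k'\ge k$ be the first sweep that has yet to visit it, or $M+1$ if there is none.

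For an integer interval $J$, the sum $\sum_{q'\in J}(-\Delta)^{|q-q'|}$ differs from $\beta\mathbf1_J(q)$ by at most $2\Delta^{\max(1,s)}$, where $s$ is the distance from $q$ to the endpoints of $J$. In computing a value at $(x,q)$, make this replacement for every sweep with $x_i\ne x$. The endpoints of the $J_i$ are distinct, and only one sweep is incomplete. Since $|\langle g_x,g_{x_i}\rangle|\le\Delta^2$, the total error is $O(\Delta^3c_1)=O(\Delta^2c_M)$, with absolute constants. Up to this error, the value at $(x,q)$ is as follows.

(a) If $x\notin\{x_1,\dots,x_M\}$, it is $\beta\langle f_{k'},g_x\rangle$.

(b) If $x=x_j$ and $(x_j,q)$ has already been picked or will never be picked, then $j<k'$ and it is
$$\beta\langle f_{k'}-f_{j+1},g_{x_j}\rangle+\zeta,\qquad-\Delta^2c_1\le\zeta\le\Delta c_1 .$$
Here $\zeta$ is the contribution of sweep $j$. It is $-c_j$ times a sum of consecutive positive powers of $-\Delta$.

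(c) If $(x_j,q)$ remains to be picked, then $j\ge k'$. Suppose that $s$ picks of sweep $j$ must still precede it. Working backwards from its turn and using (S1), its value is
$$c_j\sum_{i=0}^s(-\Delta)^i+\beta\langle f_{k'}-f_j,g_{x_j}\rangle=\beta\langle f_{k'},g_{x_j}\rangle-\frac{c_j(-\Delta)^{s+1}}{1+\Delta}.$$

By (S2) and (S3), all these values have magnitude at most $(1-\Delta/4)c_k$, except in case (c) with $s=0$. The exceptions are the current pick and the first vertex of each later sweep $j$. Such a first vertex is at least $L$ layers from every earlier pick. Its value is therefore $c_j+O(Mc_1\Delta^L)$, and its weight $w$ is at most $(K\Delta)^L$. Since $c_j<c_k$, it satisfies (12) when $L$ is large.

It remains to bound the values at vertices outside the layers. The Gram matrix of the layers has an inverse of $\ell_\infty$ operator norm at most $2$. By the triangle inequality, any string of $P$ bits is at Hamming distance $i$ from at most $2i+1$ layers. These values are therefore bounded in magnitude by $2c_k\sum_{i\ge1}(2i+1)\Delta^i=O(\Delta c_k)$.

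*Safety.* If a vertex differs from $(x_k,p)$ in an original bit, or in at least two bits, then $w\le K^2\Delta^2$. The preceding bounds give (12). They also give it outside the layers.

Only $(x_k,p\pm1)$ remain. If such a vertex is in case (b), then $k'=k+1$. Its value has magnitude at most $c_k/5$, and (12) holds. Otherwise it is the next pick of the sweep. Take its differing bit as $e_0$. The left side of (11) then equals the coefficient of that next pick.

Now replace the coefficient of $(x_k,q)$ by $c_k(1-\vartheta q)$, and recompute the prescribed initial values. For sufficiently small $\vartheta=\vartheta(P)>0$, the last inequality becomes strict and all the other strict inequalities persist.

*The coefficients.* Before this last perturbation, the initial value at $(x,q)$ differs from $\beta\langle f,g_x\rangle$ by $O(\Delta^{\min(q,P-q)})$. This follows from (a) and (c), with constants now depending on the schedule and on $L$. The same estimate holds for the vector with a copy of $f$ in every layer. Their values therefore differ by $O(1)$ in $\ell_1$. The inverse Gram matrix of the $g_{(x,q)}$ is bounded on $\ell_1$ uniformly in $P$, which proves the last claim for small enough $\vartheta$. ∎

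### 3.5. Construction of a slow schedule

Put $\lambda(b)=\gamma b^{-\gamma-1}$. For $0<b\le b'$, define a symmetric kernel by
$$C(b,b')=\begin{cases}b^{-\gamma}-\lambda(b)(b'-b),&b'\le yb,\\ b\,\lambda(b'),&b'\ge yb.\end{cases}$$
By (1), it is continuously differentiable away from the diagonal. Its two expressions are the two sides of (4). The idea of saturating the upper-bound inequalities also underlies [13, 14].

**Lemma 3.8.** *The kernel has the following properties.*

1. *For some $c>0$, the kernel $C(b,b')-c\max(b,b')^{-\gamma}$ is positive semidefinite.*
2. *The function $V(b,s)=-\partial_sC(b,s)$ lies in $[0,\lambda(b)]$ for $s>b$, and equals $\lambda(b)$ for $b<s\le yb$. It lies in $[-\lambda(b),0]$ for $s<b$.*
3. *For $b\ge1$, $0\le C(1,b)\le\lambda(b)$.*

*Proof.* On the four intervals separated by $s=b/y$, $b$ and $yb$, the function $V(b,s)$ equals, respectively,
$$-\lambda(b),\qquad-\gamma(\gamma+1)s^{-\gamma-2}(b-s),\qquad\lambda(b),\qquad\lambda(b)(yb/s)^{\gamma+2}.$$
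The second expression increases from $-\lambda(b)$ to $0$. This proves part 2. Part 3 follows from the minimum in (1).

For part 1, write $(bb')^{\gamma/2}C(b,b')=k(\log(b'/b))$ and $u_0=\log y<1/4$. The even function $k$ satisfies
$$k(u)=e^{\gamma u/2}(1+\gamma-\gamma e^u)\ \text{ on }[0,u_0],\qquad k(u)=\gamma e^{-(1+\gamma/2)u}\ \text{ on }[u_0,\infty).$$
Differentiating twice in distributions and taking Fourier transforms gives
$$\big((1+\gamma/2)^2+\omega^2\big)\hat k(\omega)=\gamma+2(1+\gamma)^2\int_0^{u_0}e^{\gamma u/2}\cos(\omega u)\,du.$$
We have $\int_0^{u_0}\cos(\omega u)\,du\ge-u_0/\pi>-0.08$ and $\int_0^{u_0}(e^{\gamma u/2}-1)\,du<0.02$. The right side therefore exceeds $1.15-0.94>0$.

Thus $\hat k$ dominates a positive multiple of the Fourier transform of $e^{-\gamma|u|/2}$. This function corresponds to the kernel $\max(b,b')^{-\gamma}$. ∎

Let $b(\tau)=(1+\gamma(\gamma+2)\tau)^{1/(\gamma+2)}$, so that $b(0)=1$ and $b'(\tau)=\lambda(b(\tau))$.

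**Lemma 3.9.** *Fix $\tau_1>0$. For all sufficiently small $\Delta>0$, there is a $\Delta$-schedule with admissible couplings of magnitude at most $\Delta^2$, and a set $A$ of unpicked vertices, with the following properties.*

1. *One has $f=\sum_{x\in A}g_x+f^\circ$. The $\ell_1$ norm of the coefficients of $f^\circ$, as well as $\|f^\circ\|^2$ and $\big|\|f\|^2-|A|\big|$, are $O(\Delta|A|)$.*
2. *One has $M/|A|=\tau_1+O(\Delta)$ and $c_k=\lambda(b(k/|A|))+O(\Delta)$.*

*The constants depend only on $\tau_1$.*

*Proof.* **Step 1: discretizing the curve.** Let $B=b(\tau_1)$. By Lemma 3.8, there are Hilbert space vectors $\rho(b)$ with Gram kernel $C$. Divide $[1,B]$ by points $b_j=1+j\delta$, $0\le j\le H$, where $\delta/\Delta$ is sufficiently small. Define $s_0=\rho(1)$ and $\nu_0=1$, and for $j\ge1$,
$$\lambda_j=\lambda(b_j),\qquad s_j=\frac{\rho(b_{j-1})-\rho(b_j)}{\lambda_j},\qquad\nu_j=\frac\delta{\lambda_j}.$$
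Let $G_{jk}=\langle s_j,s_k\rangle/\sqrt{\nu_j\nu_k}$. The formulas for $C$ and $V$ give
$$G_{00}=1,\qquad(G-I)_{jk}=O(\sqrt{\nu_j\nu_k}). \tag{14}$$

The kernel $\max(b,b')^{-\gamma}$ has orthogonal increments. Hence Lemma 3.8 gives
$$z^\top Gz\ge c\Big(B^{-\gamma}z_0^2+\sum_{j\ge1}(z_j+\lambda_j\sqrt{\nu_j}\,z_0)^2\Big).$$
Since $\sum_{j\ge1}\lambda_j^2\nu_j\le1$, it follows that $G\succeq\eta I$, where $\eta=\min(1,cB^{-\gamma}/3)$ does not depend on $\delta$.

**Step 2: a translation-invariant dictionary.** Take disjoint sets $I_j$ of sizes $N_j=\lceil Q\nu_j\rceil$, and let $\mathcal I$ be their union. We call $j$ the *type* of an element of $I_j$.

There is an even, strictly positive polynomial $F$ such that, for a standard Gaussian $\xi\in\mathbb R^{H+1}$, the quantities $\mathbb EF(\xi)$ and $\mathbb E[F(\xi)\xi\xi^\top]$ are arbitrarily close to $1$ and $G$. To obtain it, approximate the square root of the density of $N(0,G)$ relative to $N(0,I)$ by an even polynomial, in Gaussian $L^2$ with weight $1+\|\xi\|^2$. Then square the polynomial and add a small positive constant.

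For uniform $\chi\in\{\pm1\}^{\mathcal I}$, let $\varphi(\chi)$ be $F$ evaluated at $(N_j^{-1/2}\sum_{i\in I_j}\chi_i)_j$, normalized to have mean $1$. Its Fourier coefficients $\kappa(z)$, $z\in\mathbb F_2^{\mathcal I}$, satisfy $\kappa(0)=1$. Since $\varphi>0$, there are unit vectors $g'_z$ with $\langle g'_z,g'_{z'}\rangle=\kappa(z+z')$. We identify $i\in\mathcal I$ with the corresponding basis element of $\mathbb F_2^{\mathcal I}$.

By exchangeability within types and convergence of moments in the central limit theorem, we can choose $F$ so that, for large $Q$,
$$\Big|\kappa(i+i')-\frac{(G-I)_{jk}}{\sqrt{N_jN_k}}\Big|\le\frac\delta Q\qquad(i\in I_j,\ i'\in I_k,\ i\ne i'). \tag{15}$$

Moreover, $\kappa(z)=0$ if the Hamming weight $|z|$ is odd or exceeds $\deg F$. Since $\mathbb E\varphi^2$ is bounded as $Q\to\infty$, Parseval's identity and exchangeability give $|\kappa(z)|\le C_{F,\delta}Q^{-|z|/2}$. If $|z|\ne1$, then $z+i$ is never zero, and it has weight two for at most three choices of $i$. So, for large $Q$,
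$$\sum_{i\in\mathcal I}|\kappa(z+i)|\le\delta\qquad(z\notin\mathcal I). \tag{16}$$

Start from $\sum_{i\in I_0}g'_i$. Pick the elements of $I_1,\dots,I_H$ in order, using coefficient $\lambda_k$ on type $k$. By (15), just before type $k$ begins, the value at an element of type $j$ is
$$\langle\rho(b_{k-1}),s_j\rangle/\nu_j+O(\delta).$$
For $j\ge1$, the main term is the average of $V(b_{k-1},\cdot)$ over $[b_{j-1},b_j]$. For $j=0$, it is $C(1,b_{k-1})$. While type $k$ is being picked, (14) shows that each value changes by $O(\delta)$, apart from the effect of its own pick.

Consequently, by Lemma 3.8 and (16), the following hold throughout type $k$, up to errors $O(\delta)$:

- The next element has value $\lambda_k$.
- Every unpicked element of $\mathbb F_2^{\mathcal I}$ has value in $[0,\lambda_k]$.
- Every picked element has value in $[-\lambda_k,0]$.

We next correct the initial vector so that (S1) holds exactly. This requires increasing the value at each $i\in I_j$, $j\ge1$, by a prescribed number $v_i=\Delta\lambda_j/(1-\Delta)+O(\delta)$. Set $v_i=0$ on $I_0$.

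Let $\Gamma$ be the Gram matrix of $(g'_i)_{i\in\mathcal I}$. By (14) and (15), $\Gamma\succeq\eta I/2$, and the entries of $\Gamma-I$ are $O(1/Q)$. The solution of $\Gamma z=v$ thus has $\|z\|_2=O(\Delta\sqrt Q)$. The identity $z=v-(\Gamma-I)z$ then gives $\|z\|_\infty=O(\Delta)$.

Add $\sum_iz_ig'_i$ to the initial vector. By (16), values outside $\mathcal I$ remain $O(\delta)$. Now (S1) holds. Since $\delta/\Delta$ is small, (S2) and (S3) hold with slack of order $\Delta$. The correction cancels from (S3).

**Step 3: lifting to a cube dictionary.** Fix $Q$ large, in particular with $1/Q\le\delta$. Let $\ell(z)$ be the Fourier coefficients of $\log\varphi$, and put $\Lambda=\sum_z|\ell(z)|$. Choose a large integer $s$, and then a small admissible $t>0$.

For each $(z,q)\in\mathbb F_2^{\mathcal I}\times\mathbb F_2^s$, introduce $\lfloor2^{-s}|\ell(z)|/t\rfloor+1$ bits. Give them the label $(z,q)$ and the coupling $t\operatorname{sign}\ell(z)$, with $\operatorname{sign}0=1$. Summing labels defines a surjective linear map
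$$\pi:\mathbb F_2^D\longrightarrow\mathbb F_2^{\mathcal I}\times\mathbb F_2^s .$$

Push the kernel $x\mapsto\langle g_0,g_x\rangle$ forward under $\pi$. Its Fourier transform at a character $\chi$ is $\prod_e(1+t_e\chi(\pi e))$. As $t\to0$, this tends to $\varphi$ on characters that are trivial on $\mathbb F_2^s$, and to $1$ on the others. Therefore
$$\sum_{x:\,\pi x=(z,q)}\langle g_0,g_x\rangle\longrightarrow\mathbf1_{(z,q)=0}+2^{-s}\big(\kappa(z)-\mathbf1_{z=0}\big). \tag{17}$$
The same computation with $|t_e|$ gives
$$\sum_{x\ne0:\,\pi x=(z,q)}|\langle g_0,g_x\rangle|\le2^{-s}e^\Lambda+o(1). \tag{18}$$
The Gram matrix of the cube and its inverse have $\ell_\infty$ operator norms at most $(1-t)^{-D}=e^\Lambda+o(1)$.

Call $\pi^{-1}(\{z\}\times\mathbb F_2^s)$ the *fibre* of $z$. Lift the initial vector of Step 2 by copying each coefficient to its fibre. Replace the pick of $i$ by picks of its whole fibre, with the same coefficient, taking the sets $\pi^{-1}(i,q)$ one after another.

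Below, $o(1)$ refers to $t\to0$ followed by $s\to\infty$. By (17), the values between consecutive fibres are those of Step 2, up to $o(1)$. While a fibre is being picked, (17) and (18) show that values outside it change by $O(1/Q)+o(1)$. Since $\kappa(0)=1$, values inside it change by only $o(1)$, apart from their own picks. Thus (S1) holds up to $o(1)$, and (S2) and (S3) retain their slack.

Perturb the coefficients of the picks by $o(1)$ to make them strictly decreasing. Then change the initial values by $o(1)$ to restore (S1). By the bound on the inverse Gram matrix, every initial coefficient changes by $o(1)$.

Let $A$ be the union of the fibres over $I_0$. The cube consists of $2^{|\mathcal I|}$ fibres of equal size, and this number was fixed before $s$ and $t$. The last correction therefore has coefficient $\ell_1$ norm and squared norm $o(|A|)$. Property 1 now follows from $\|z\|_\infty=O(\Delta)$, (14), (15) and (17).

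Property 2 follows because type $j$ contributes $(\nu_j+O(1/Q))|A|$ picks, while $\sum_{1\le j\le k}\nu_j$ is a Riemann sum for $\int_1^{b_k}db/\lambda(b)$. ∎

*Proof of Theorem 3.2.* Apply Lemma 3.9 with $\tau_1=\tau_0+1$ and a small admissible $\Delta$. Apply Lemma 3.7 with $P$ large. Set
$$\mathcal S=\mathcal Jf',\qquad r=n_*(P+1)|A| .$$
The $r$ main components are the terms of $\mathcal X_{(x,q)}$ for $x\in A$ and $0\le q\le P$.

The Gram matrix of the layers is $I+O(\Delta)$ in operator norm. The two lemmas and (10) therefore show that $\|\mathcal E\|_*$, $\|\mathcal E\|_F^2$ and $\big|\|\mathcal S\|_F^2-r\big|$ are all $O(\Delta r)$.

By Lemma 3.5, every run follows the safe picks. None of these picks is a vertex carrying a main component. All the correlations in the theorem are thus at most $\max_en_e^{-1/2}=\Delta^{1/(d-2)}$.

Finally, $\hat\lambda_m=\lambda(b(m/r))+O(\Delta)$ for $m\le\tau_0r$. Each step reduces the squared Frobenius norm by $\hat\lambda_m^2$, so
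$$\frac{\|\mathcal S-\hat{\mathcal S}_m\|_F^2}{r}=1-\int_0^{m/r}\lambda(b(\tau))^2\,d\tau+O(\Delta)=b(m/r)^{-\gamma}+O(\Delta).$$
This is (2) when $\Delta$ is small enough. ∎

### 3.6. Particular case of Gaussian noise

In the model of [5], $\mathcal N=\mathcal W/\sqrt N$, where $N=\sum_\ell n_\ell$ and $\mathcal W$ has independent standard Gaussian entries. There is a constant $\sigma_d$ such that $\|\mathcal N\|\le\sigma_d$ with probability tending to one as $N\to\infty$ [19]. Theorem 3.3 therefore applies with no restriction on the rank or the correlations, and with no convergence assumption. The slow behavior also persists.

**Corollary 3.10.** *Fix a tensor $\mathcal S$ from Theorem 3.2, and embed it isometrically in growing dimensions. There is a constant $\beta_0$ such that, for $\beta\ge\beta_0$, with probability tending to one, every run from $\beta\mathcal S+\mathcal W/\sqrt N$ satisfies (2), with $\hat{\mathcal S}_m/\beta$ in place of $\hat{\mathcal S}_m$ and $2\varepsilon$ in place of $\varepsilon$.*

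*Proof.* Divide by $\beta$, and suppose that the noise has spectral norm at most $\sigma=\sigma_d/\beta$. Each chosen tuple maximizes $\mathcal S-\hat{\mathcal S}_{i-1}$ to within $2\sigma$. Its coefficient is within $\sigma$ of the value of that tensor at the tuple.

After rotations fixing $\mathcal S$, the first $\lfloor\tau_0r\rfloor$ tuples lie in spaces of fixed dimension. By compactness, any sequence of such runs with $\sigma\to0$ has a subsequence converging to an exact run from $\mathcal S$. Every exact run satisfies (2). Hence the weakened inequalities hold for all sufficiently small $\sigma$. ∎

## 4. CONCLUSION AND DISCUSSION

Measured in steps per effective component, the worst-case error of Hotelling deflation has exponent $1/2$ for matrices and $0.1827\ldots$ for every higher order. Small pairwise correlations, equal dominant strengths and globally optimal rank-one approximations do not improve it. The loss comes from the accumulation of many weak correlations, which an analysis with a bounded number of components does not capture.

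Our examples have limitations. Their effective rank and the constant $\beta_0$ are very large in terms of $\tau_0$ and $\varepsilon$. The remainder $\mathcal E$ is small in norm but may have large rank.

Some growth of the effective rank is necessary for $d=3$. The singular vector equations show that a step decreases the Gram matrix of each unfolding by $\hat\lambda_i^2\hat u_{i,\ell}\hat u_{i,\ell}^\top$. If $\|\mathcal S\|_*\le1$, the $j$-th singular value of each unfolding therefore stays at most $1/j$. Truncating two modes to dimension $n$ gives $\hat\lambda_i^2\ge(\|\mathcal T_i\|_F^2-2/n)/n^2$, and hence $\|\mathcal T_{m+1}\|_F=O(m^{-1/4})$. The best exponent in a bound involving $\|\mathcal S\|_*$ alone is thus a different question, which we do not settle here.
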